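# Sharp angular cutoffs for representing the tensor cluster expansion in multi-ACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we determine the angular resolution that one multi-ACE (MACE) layer needs to reproduce the cluster counts of the tensor cluster expansion (TCE) exactly. Jeffries, Martinez and Zarkadoula showed that some finite angular cutoff suffices for $m$-body clusters at correlation order $m-1$. For clusters of diameter at most $R$ in a cubic crystal, their construction gives a cutoff of order $R^2$. We show that, for $m\ge4$, the least possible cutoff of a typical cluster has order $R^{(m-1)/(2m-5)}$, with matching upper and lower bounds up to constant factors. We then show that two more correlation orders reduce the cutoff to $R^{1/2+\epsilon}$ for every cluster in every crystal, and that the exponent $1/2$ is optimal. All constructions use the shared channels of the original MACE architecture.

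## 1 Introduction

The atomic cluster expansion (ACE) [1, 2] and its message-passing form MACE [3] describe an atomic environment by products of spherical-harmonic projections of the neighbor density. The older cluster expansion of alloy theory [4] describes a fixed lattice by counting decorated clusters. Jeffries, Martinez and Zarkadoula [5] recently connected the two. Their theorem places every $m$-body TCE count in the span of invariant MACE features of correlation order $m-1$, provided that the angular cutoff and the number of channels are large enough.

The cost of a MACE layer grows quickly with its angular cutoff, and Ref. [5] does not estimate this cutoff. Its proof interpolates separately in each bond angle. In a cubic crystal, an angle between two shells of radius at most $R$ takes $O(R^2)$ values, so that proof gives a cutoff $O(R^2)$. No lower bound is given there.

Earlier bounds on the angular cutoff concern the separation of point clouds. Joshi et al. [6] observed that rotationally symmetric environments call for high degrees. Hordan et al. [7] proved that a cutoff quadratic in the number of points suffices for separation, using a correlation order that grows with the number of points. They also proved a linear lower bound at bounded depth and correlation order. For a ball of radius $R$ in a crystal, their upper bound is of order $R^6$.

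There is also an architectural issue. In MACE, all factors of a product share one channel. Ref. [5] passes to shared channels by a symmetric tensor decomposition. An erratum to Darby et al. [8] reports that this argument is valid only up to correlation order three, so it needs a replacement when $m\ge5$. Hordan et al. instead give each factor its own channel mixing.

In this work, we find the least angular cutoff at correlation order $m-1$ for typical clusters, and we improve the exponent $2$ for all clusters with $m\ge4$. We then find the optimal exponent when two further correlation orders are available. We also show that, for cluster counts, shared channels cost only a constant factor in the cutoff.

## 2 Theory

A *crystal* is a finite union of cosets of a rank-three translation lattice in $\mathbb R^3$, and its points are *sites*. We call it *integral* if, in a suitable unit of length, all vectors between sites lie in a lattice $M$ with integer inner products. The simple cubic, BCC, FCC, diamond, rock-salt and ideal HCP structures are integral.

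Each site $i$ carries a species $\sigma_i$ from a finite set with at least two elements, and $X_{i\alpha}=\mathbf 1[\sigma_i=\alpha]$. The vector from site $i$ to site $j$ is $\mathbf r_{ji}$, with length $r_{ji}$ and direction $\hat{\mathbf r}_{ji}$. Identities are required for all periodic configurations, with sums over the root $i$ taken over one supercell.

Throughout, $k=m-1$. The *label* $\ell$ of an ordered tuple of $m$ distinct sites is its table of pairwise distances. Equivalently, it is the Gram matrix $G_\ell$ of the $k$ vectors from the first site to the others. Let $\mathcal T_m(R)$ be the set of labels that occur in the crystal with all distances at most $R$. For a decoration $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_m)$ and $f=(\ell,\boldsymbol\alpha)$, the rooted and total TCE counts [5] are

$$
\Phi_{i,f}=X_{i\alpha_1}\sum_{j_1,\dots,j_k}\mathbf 1\big[\operatorname{Gram}(\mathbf r_{j_1i},\dots,\mathbf r_{j_ki})=G_\ell\big]\prod_{\xi=1}^kX_{j_\xi\alpha_{\xi+1}},
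\qquad N_f=\sum_i\Phi_{i,f}.
\tag{1}
$$

We write $[\ell]$ for the orbit of $\ell$ under reordering of the sites.

After channel mixing, one channel of the first MACE layer has the features

$$
\mathcal A_{i,l\mu}=\sum_{j\ne i}\rho_l(r_{ji},\sigma_j)\,Y_l^\mu(\hat{\mathbf r}_{ji}),
\qquad
B_i=X_{i\alpha}\sum_{\boldsymbol l,\boldsymbol\mu}\mathcal C_{\boldsymbol{l\mu}}\prod_{\xi=1}^n\mathcal A_{i,l_\xi\mu_\xi}.
\tag{2}
$$

Here the $\rho_l$ are arbitrary weights of finite range, and $\mathcal C$ is any coupling to an $O(3)$ invariant. The weight $\rho_l$ may depend on $l$, but it is the same in all factors.

Let $\mathsf M(\nu,L)$ be the span of all $B_i$ with $n\le\nu$ and $l_\xi\le L$, over all channels. The least cutoffs for the rooted and total counts are

$$
\begin{aligned}
L_\nu(f)&=\min\{L:\ \Phi_{\cdot,f}\in\mathsf M(\nu,L)\},\\
\bar L_\nu(f)&=\min\Big\{L:\ N_f=\sum_ih_i\text{ for some }h\in\mathsf M(\nu,L)\Big\},
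\end{aligned}
$$

with $\min\emptyset=\infty$. Clearly $\bar L_\nu\le L_\nu$. The theorem of Ref. [5] is the statement $L_{m-1}(f)<\infty$.

Constants in $O$, $\ll$ and $\asymp$ may depend on the crystal, the species set, $m$, $\nu$ and a small fixed $\epsilon>0$, but not on $R$ or $f$. We take $R$ large. "Almost all" means all but a fraction that tends to zero as $R\to\infty$.

## 3 Methods

A *kernel* of order $n$ and degree $d$ is a real $O(3)$-invariant function on $(S^2)^n$ that is a polynomial of degree at most $d$ in each argument. Given radii $r_\xi>0$, species weights $\omega_\xi$ and a root species $\alpha$, put

$$
\Psi_i[K]=X_{i\alpha}\sum_{j_1,\dots,j_n}K(\hat{\mathbf r}_{j_1i},\dots,\hat{\mathbf r}_{j_ni})\prod_{\xi=1}^n\mathbf 1[r_{j_\xi i}=r_\xi]\,\omega_\xi(\sigma_{j_\xi}).
$$

Since the distances in a crystal form a discrete set, the shell indicators may be replaced by smooth bumps.

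**Lemma 1.** *For every kernel $K$ of order $n$ and degree $d$, and every $P\in(S^2)^n$, there is a kernel $W$ with $W(P)=1$ such that $\Psi[KW]\in\mathsf M(n,L)$ for some $L\ll_n d+1$.*

A *separator* of a point in a finite set $Z$ is a polynomial equal to $1$ at that point and to $0$ on the rest of $Z$. Consider the Gram matrices of all neighbor tuples with the same radii as $\ell$. If $G_\ell$ has a separator of degree $d$ in this set, Lemma 1 gives

$$
L_{m-1}(f)\ll d+1.\tag{3}
$$

Indeed, the separator is a kernel $K$ of degree $d$, and we take $P$ to be the directions of a tuple with label $\ell$. The factor $W$ then changes no value of $K$ on neighbor tuples.

Let $\iota(Z)$ be the least $d$ such that every function on $Z$ agrees with a polynomial of degree at most $d$. We use three elementary facts.

- **(I1)** $\iota(\bigcup_jZ_j)\le\sum_j(\iota(Z_j)+1)$. To separate $P$, take an affine function $h$ that vanishes at $P$ and at no other point of the union. Let $q_j$ interpolate $1/h$ on $Z_j\setminus\{P\}$, and use $\prod_j(1-hq_j)$.
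- **(I2)** If the points of $Z\subset\mathbb Z^n$ are distinct modulo a prime $p$, then $\iota(Z)\le n(p-1)$. The evaluation matrix of the monomials of that degree has rank $|Z|$ over $\mathbb F_p$, hence over $\mathbb Q$.
- **(I3)** If $Z=Z'\sqcup Z''$ and $\iota(Z')\le d$, then all but at most $|Z''|$ points of $Z'$ have a separator in $Z$ of degree at most $2d$. The evaluation functionals at $Z'$ are independent in degree $d$, so at most $|Z''|$ of them lie in the span of those at $Z''$. For any other $P\in Z'$, some polynomial of degree at most $d$ vanishes on $Z''$ and equals $1$ at $P$. Multiply it by a separator in $Z'$.

We also quote four known results.

- **(Q1)** An irreducible real plane curve of degree $d$ has at most $cd^2H^{1/d}(\log H)^\kappa$ integer points in $[-H,H]^2$, for $H\ge2$ and absolute constants $c,\kappa$. This is the refinement of the Bombieri–Pila bound [9] by Binyamini, Cluckers and Novikov [10, Theorem 2, integral points].
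- **(Q2)** The common zeros of two coprime bivariate polynomials of positive degrees $d$ and $e$ impose independent conditions on polynomials of degree at most $d+e-2$ [11].
- **(Q3)** Every ellipse has $O(H^\epsilon)$ integer points in $[-H,H]^2$, uniformly in the ellipse (see [12, Lemma 3.1]).
- **(Q4)** Every lattice in $\mathbb R^4$ has a basis whose lengths have product comparable to the covolume, with absolute constants [13].

## 4 Results

We first keep the correlation order of Ref. [5]. Put

$$
\theta_m=\frac{m-1}{2m-5},
$$

so that $\theta_3=2$, $\theta_4=1$, $\theta_5=4/5$, $\theta_6=5/7$, and $\theta_m\to1/2$.

**Theorem 1.** *Let the crystal be integral, $m\ge4$ and $1\le t\le R^{\theta_m}$. All but a fraction $O(1/t)$ of the labels in $\mathcal T_m(R)$ satisfy, for every decoration,*

$$
t^{-1}R^{\theta_m}\le\bar L_{m-1}(f)\le L_{m-1}(f)\le t\,R^{\theta_m}.
$$

*For $m=3$, almost all labels satisfy $R^{2-\epsilon}\le\bar L_2(f)\le L_2(f)\ll R^2$ for every decoration.*

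Thus the construction of Ref. [5] has the right exponent for triangles and for no higher body order. The lower bounds allow any number of channels and any radial range.

The next result covers every cluster, with no arithmetic assumption in the upper bound.

**Theorem 2.**

*(a) In every crystal, for every $m\ge2$, every label in $\mathcal T_m(R)$ and every decoration,*

$$
L_{m+1}(f)\ll R^{1/2+\epsilon}.
$$

*(b) In an integral crystal, for any fixed $m\ge3$ and $\nu$, almost all labels in $\mathcal T_m(R)$ satisfy $L_\nu(f)\ge R^{1/2-\epsilon}$ for every decoration. If $m\ge4$ and the radial range is restricted to $O(R)$, almost all also satisfy $\bar L_\nu(f)\ge R^{1/2-3/(2m)-\epsilon}$.*

The exponent $1/2$ is therefore optimal for rooted counts at each $m\ge3$. For total counts with radial range $O(R)$, it is the best exponent valid for all $m$.

Lastly, the exponent $2$ improves for every total count without raising the correlation order.

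**Theorem 3.** *In an integral crystal, for $m\ge4$, every label in $\mathcal T_m(R)$ and every decoration satisfy*

$$
\bar L_{m-1}(f)\ll R^{3/2+\epsilon}.
$$

All constructions use radial range $O(R)$. We outline the proofs in Sec. A.1 and give them in full in Sec. A.2.

## 5 Discussion

The containment of TCE in MACE depends on the interaction range. At any fixed angular cutoff and correlation order $m-1$, a single layer misses almost all $m$-body counts of large diameter in an integral crystal, for each $m\ge3$. Adding channels does not help.

Adding correlation order does help. For triangles, passing from order two to order four lowers the cutoff from $R^{2+o(1)}$ to $R^{1/2+o(1)}$. The two additional factors ignore species and only read off the orientation of the crystal. Using two tagged neighbors as a frame is an idea of Nigam et al. [14]. Here it is combined with an interpolation bound for lattice points on spheres.

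Several questions remain open. Theorem 1 leaves out a small fraction of labels, and for rooted counts this is unavoidable (Sec. A.3). For total counts with $m\ge4$ at order $m-1$, we show only that the worst-case exponent lies between $\theta_m$ and $3/2$. We do not determine the exponent at order $m$.

The results concern exact identities in one layer, and say nothing about approximation, the size of the weights or deeper networks. They also concern bulk crystals. In monolayers such as those studied in Ref. [5], a shell has only $O(R^\epsilon)$ sites by (Q3), so a cutoff $O(R^\epsilon)$ already suffices.

## 6 Conclusions

In this work, we turned the containment of TCE features in the span of MACE features into a quantitative statement. In integral crystals at correlation order $m-1$, the least angular cutoff of a typical cluster has exponent $(m-1)/(2m-5)$. At order $m+1$, the exponent $1/2$ suffices for all clusters in all crystals, and no bounded correlation order improves it for rooted counts.

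## A Appendix

### A.1 Outline of proof

For $k\ge3$, an integral crystal has about $R^{3k}$ labels. A layer of order $k$ has about $R^{2k}$ choices of shells and $L^{2k-3}$ kernels for each choice. Comparing these numbers gives the lower bound $R^{k/(2k-3)}=R^{\theta_m}$.

For the matching upper bound, we reduce Gram matrices modulo a prime $p\asymp R^{\theta_m}$. We show that a typical matrix collides with only boundedly many others, and then apply (I1)–(I3). Collisions are counted by turning pairs of vectors into lines in three-space. This follows the approach to congruent configurations of Elekes and Sharir [15] and Bennett et al. [16]. The estimate also gives the number of labels, which for lattice tetrahedra was studied in Ref. [17].

Theorems 2(a) and 3 rest on an interpolation bound for integer points. By a principle of Ellia and Peskine [18], interpolation in the plane fails only when too many points lie on one curve. We prove the version we need and exclude such curves with (Q1).

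### A.2 Full proof

#### A.2.1 Shared channels

*Proof of Lemma 1.* For $n\le2$, take $W=1$. When $n=1$, the kernel is constant. When $n=2$, it is a sum of Legendre polynomials, and the polarization identity gives the claim, as in Ref. [5].

Let $n\ge3$. We multiply $K$ by a kernel that moves its arguments into disjoint ranges of angular degree. For nonnegative integers $q_1,\dots,q_{n-1}$, define

$$
W_{\mathbf q}(u_1,\dots,u_n)=\frac1{2\pi}\int_0^{2\pi}\prod_{\xi<n}\big(u_\xi\cdot(u_n+\mathrm i\,e(\phi))\big)^{q_\xi}\,d\phi,
$$

where $e(\phi)$ runs over the unit circle orthogonal to $u_n$. This function is real and $O(3)$-invariant. The vector $u_n+\mathrm ie$ is null, so $W_{\mathbf q}$ is a spherical harmonic of degree $q_\xi$ in $u_\xi$ for each $\xi<n$.

In $u_n$, it is a spherical harmonic of degree $q_n:=\sum_{\xi<n}q_\xi$. Indeed, the integrand is a homogeneous polynomial of degree $q_n$ evaluated at a null vector, so this polynomial may be replaced by its harmonic part $H$. The circle average is a functional of $H$ invariant under rotations about $u_n$. It therefore equals $cH(u_n)$, and $c$ does not depend on $u_n$, by rotational covariance.

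Put $N=2d+n$. We claim that $W_{\mathbf q}(P)\ne0$ for some $\mathbf q$ with

$$
\xi N\le q_\xi\le\xi N+n-1\qquad(\xi<n).\tag{4}
$$

At $P$, with $z=e^{\mathrm i\phi}$, the linear factors have the form $F_\xi=a_\xi+\mathrm i(b_\xi z+\bar b_\xi z^{-1})$. The value $W_{\mathbf q}(P)$ is the constant term of $\prod F_\xi^{q_\xi}$. If all $b_\xi$ vanish, this is $\pm1$. Otherwise, shift $\phi$ so that one nonzero $b_\xi$ is real, and set $F=\prod F_\xi^{\xi N}$.

Suppose the claim fails. Then $Fh$ has zero constant term for every polynomial $h$ of degree at most $n-1$ in the $F_\xi$. If some $b_\xi$ is not real, these $h$ include $z^j$ for all $|j|\le n-1$. If all $b_\xi$ are real, they include $z^j+z^{-j}$, and $F(z)=F(1/z)$. In both cases, the coefficients of $z^j$ in $F$ vanish for $|j|\le n-1$.

The extreme terms of $F$ have exponents $\pm D$ with $D\ge N\ge n$. The polynomial $\tilde F=z^DF$ has $s\le2n-2$ distinct roots, all nonzero. Hence $Q\tilde F'=Q_1\tilde F$ for polynomials with $\deg Q=s$, $\deg Q_1<s$ and $Q(0)\ne0$. Comparing coefficients expresses each nonconstant coefficient of $\tilde F$ linearly in terms of the preceding $s$. The $2n-1$ consecutive zeros therefore force all later coefficients to vanish, including the leading one. This contradiction proves the claim.

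Take $W=W_{\mathbf q}/W_{\mathbf q}(P)$. In its $\xi$-th argument, $KW$ contains only harmonics with degrees in $I_\xi=[q_\xi-d,q_\xi+d]$. By (4) and $q_n\ge q_{n-1}+q_1$, these $n$ intervals are disjoint. We may therefore define a single channel by

$$
\rho_l(r,\sigma)=\mathbf 1[r=r_\xi]\,\omega_\xi(\sigma)\qquad\text{for }l\in I_\xi.
$$

Let $\mathcal C$ be the harmonic coefficients of $KW$. Then $B_i=\Psi_i[KW]$, with cutoff $q_n+d\ll_n d+1$. ∎

#### A.2.2 Collisions modulo a prime

**Lemma 2.** *Let $k\ge2$, $\theta=k/(2k-3)$, and let $p\in[R^\theta/2,R^\theta]$ be prime. Let $E$ count the pairs of $k$-tuples $(u_\xi),(v_\xi)$ of nonzero vectors in $M$ with*

$$
|u_\xi|=|v_\xi|\le R,\qquad u_\xi\cdot u_\zeta\equiv v_\xi\cdot v_\zeta\pmod p\qquad\text{for all }\xi,\zeta.
$$

*Then $E\ll R^{3k}$ for $k\ge3$, and $E\ll R^{6+\epsilon}$ for $k=2$.*

*Proof.* **Passing to lines.** Fix a basis of $M$. For $u,v\in M$, let $w^+$ be the coordinates of $u+v$ in this basis, and let $w^-$ be those of $u-v$ in the dual basis. Both are integer vectors. Regard $w=(w^+,w^-)$ as an element of $\wedge^2\mathbb Z^4$, with

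$$
w^+=(w_{12},w_{13},w_{14}),\qquad w^-=(w_{34},-w_{24},w_{23}).
$$

The map $(u,v)\mapsto w$ is injective, and $w\wedge w'=2(u\cdot u'-v\cdot v')$.

A pair counted by $E$ thus gives $w_1,\dots,w_k$ with $|w_\xi|\ll R$, $w_\xi\wedge w_\xi=0$ and $w_\xi\wedge w_\zeta\equiv0\pmod p$. Those $w_\xi$ that are nonzero modulo $p$ define pairwise intersecting lines in $\mathbb P^3(\mathbb F_p)$. Such lines are all coplanar or all concurrent, and the Hodge star exchanges the two cases. Therefore

$$
E\le2\sum_\Pi n_\Pi^k,
$$

where $\Pi$ runs over the $O(p^3)$ hyperplanes of $\mathbb F_p^4$. Here $n_\Pi$ counts the $w\in\wedge^2\mathbb Z^4$ with $|w|\ll R$, $w\wedge w=0$ and $w\bmod p\in\wedge^2\Pi$.

Let $\Lambda\subset\mathbb Z^4$ be the preimage of $\Pi$. It has a basis $b_1,b_2,b_3,pb_4$ with $(b_j)$ a basis of $\mathbb Z^4$, which shows that the preimage of $\wedge^2\Pi$ is $\wedge^2\Lambda$. By (Q4), choose a basis $e_1,\dots,e_4$ of $\Lambda$ with lengths $\lambda_1\le\dots\le\lambda_4$ and $\prod\lambda_a\asymp p$.

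Write $w=\sum_{a<b}x_{ab}\,e_a\wedge e_b$ with integers $x_{ab}$. Wedging with the two remaining basis vectors gives $|x_{ab}|\le CR/(\lambda_a\lambda_b)$. Moreover,

$$
x_{12}x_{34}-x_{13}x_{24}+x_{14}x_{23}=0.
$$

After renaming, we must count the solutions of

$$
y_1z_1+y_2z_2+y_3z_3=0,\qquad |y_j|\le U_j,\quad|z_j|\le V_j,
$$

where $U_j\le V_j$ and $U_jV_j=Y\asymp R^2/p$. Since $p\le R^2$, we may take $C$ so large that $Y\ge1$. Then $U_j\le\sqrt Y\le V_j$.

**No product vanishes.** By symmetry, assume that $|y_j|/U_j$ is largest for $j=3$. Fix $y$, and let $h=\gcd(y_1,y_2,y_3)$. The congruence $y_1z_1+y_2z_2\equiv0\pmod{y_3}$ has $h|y_3|$ solutions modulo $y_3$. As $V_1,V_2\ge|y_3|$, there are $O(V_1V_2h/|y_3|)$ choices of $z$.

For given $y_3$ and $h$, the entries $y_1,y_2$ are nonzero multiples of $h$ with $|y_j|\le U_j|y_3|/U_3$. This leaves at most $4U_1U_2y_3^2/(hU_3)^2$ choices. The total is

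$$
\ll\frac{Y^2}{U_3^2}\sum_{1\le y\le U_3}\ \sum_{h\mid y}\frac yh\ll Y^2.
$$

**Exactly one product vanishes.** The vanishing pair has $O(\max_jV_j)=O(R/\lambda_1^2)$ choices. The other four variables have $O(Y^{1+\epsilon})$ choices, by the divisor bound.

**All products vanish.** The count is

$$
\ll V_1V_2V_3\ll\frac{R^3}{\lambda_1\lambda_2\cdot\lambda_1\lambda_3\cdot\min(\lambda_1\lambda_4,\lambda_2\lambda_3)}.
$$

These cases are exhaustive, so

$$
n_\Pi\ll\frac{R^4}{p^2}+\frac{R^{3+\epsilon}}{p\lambda_1^2}+\frac{R^3}{(\lambda_1\lambda_2\lambda_3)^2}.
$$

**Summing over $\Pi$.** Put $\Sigma=\sum|x|^{-2k}$, over $x\in\mathbb Z^4$ with $0<|x|<p$. Then $\Sigma\ll1$ for $k\ge3$, and $\Sigma\ll\log p$ for $k=2$.

Since $\lambda_1\ll p^{1/4}$, the vector $e_1$ is nonzero modulo $p$, and so lies in $O(p^2)$ hyperplanes. Hence $\sum_\Pi\lambda_1^{-2k}\ll p^2\Sigma$.

The nonzero integer vector $e_1\wedge e_2\wedge e_3$ has length at most $\lambda_1\lambda_2\lambda_3\ll p^{3/4}$. It is therefore nonzero modulo $p$ and determines $\Pi$. Hence $\sum_\Pi(\lambda_1\lambda_2\lambda_3)^{-2k}\le\Sigma$. Altogether,

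$$
E\ll R^{4k}p^{3-2k}+R^{3k+k\epsilon}p^{2-k}\,\Sigma+R^{3k}\,\Sigma.
$$

The first term is $O(R^{3k})$ by the choice of $p$. Since $p\gg R^{1/2}$, taking $\epsilon$ small proves the lemma. ∎

There are $\gg R^{3k}$ tuples of $k$ distinct nonzero translation vectors of length at most $R/2$. At most $E$ pairs of them have equal Gram matrices. The Cauchy–Schwarz inequality therefore gives, in an integral crystal,

$$
|\mathcal T_m(R)|\gg R^{3k}\quad(m\ge4),\qquad|\mathcal T_3(R)|\gg R^{6-\epsilon}.\tag{5}
$$

#### A.2.3 The upper bound in Theorem 1

For $m=3$, the single off-diagonal Gram entry is an integer in $[-R^2,R^2]$, so (3) gives $L_2(f)\ll R^2$.

Let $m\ge4$, and choose $p$ as in Lemma 2. Consider all Gram matrices of $k$-tuples of nonzero vectors in $M$ of length at most $R$. Put two matrices in the same class if they have the same diagonal and are congruent modulo $p$. The squares of the class sizes sum to at most $E$. For an integer $s\ge1$, at most $E/s$ matrices therefore lie in classes of size greater than $s$.

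Fix a diagonal, and let $Z\subset\mathbb Z^{\binom k2}$ be the set of off-diagonal parts. Let $Z''$ consist of the points in classes of size greater than $s$, and let $Z'=Z\setminus Z''$. The set $Z'$ is a union of $s$ sets, each injecting modulo $p$. By (I1) and (I2), $\iota(Z')\ll sp$. By (I3), all but $2|Z''|$ points of $Z$ have a separator of degree $O(sp)$.

Summing over diagonals, all but $2E/s\ll R^{3k}/s$ matrices have such a separator. By (3) and (5), all but a fraction $O(1/s)$ of the labels satisfy $L_{m-1}(f)\ll sR^{\theta_m}$ for every decoration. Take $s=\lfloor ct\rfloor$ with a small constant $c$. If this is zero, then $t$ is bounded and there is nothing to prove. ∎

#### A.2.4 The lower bounds in Theorems 1 and 2

There are finitely many decorations, so we fix one, $\boldsymbol\alpha$. Choose two species $\mathsf a\ne\mathsf b$. Put $\beta_r=\mathsf a$ if $\alpha_r\ne\mathsf a$, and $\beta_r=\mathsf b$ otherwise. Choose one tuple of sites $x=(x_1,\dots,x_m)$ for each label in $\mathcal T_m(R)$.

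For $S\subseteq\{1,\dots,m\}$, let $X^S$ be the configuration with $\beta_r$ at $x_r$ for $r\in S$, with $\alpha_r$ at $x_r$ for $r\notin S$, and with $\mathsf a$ elsewhere. Take the supercell so large that the features in question cannot see two periodic images of $x$. For a function $F$ of the configuration, put

$$
\Delta F(x)=\sum_S(-1)^{|S|}F(X^S).
$$

This operation annihilates every term that does not involve all $m$ sites.

A surviving term of $\Delta N_f(x)$ comes from an ordering of $x$ with label $\ell$, and from a set $S$ for which the species on $x$ are a rearrangement of $\boldsymbol\alpha$. Such an $S$ makes equally many changes $\mathsf a\to\mathsf b$ and $\mathsf b\to\mathsf a$, and no others. So $|S|$ is even and no cancellation occurs.

It follows that $\Delta N_f$ is positive at the label $\ell$ and vanishes outside $[\ell]$. The same holds for $x\mapsto\Delta\Phi_{x_1,f}(x)$. Functions belonging to different orbits are therefore linearly independent. Hence, if the differences of MACE features lie in a space of dimension $D$, at most $m!\,D$ labels can be represented.

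**Total counts at order $k$.** A term of $\sum_ih_i$ involves a root and at most $k$ neighbors. It survives only if the root is some $x_r$ and the neighbors are the other sites of $x$. For each $r$, and each of the $O(R^{2k})$ choices of distances from $x_r$, the surviving terms form a kernel of order $k$ and degree $L$.

A kernel is determined by its values with $u_1$ at a pole and $u_2$ on a fixed great circle through that pole. The kernels therefore span at most $(2L+1)(L+1)^{2k-4}$ dimensions, and

$$
D\ll R^{2k}(L+1)^{2k-3}.
$$

Comparison with (5) shows that, for $m\ge4$, the fraction of labels with $\bar L_k(f)<t^{-1}R^{\theta_m}$ is $O(t^{3-2k})$. It also gives the stated bound for $m=3$. This completes Theorem 1.

**Rooted counts at order $\nu$.** In $X^S$, the projection $\mathcal A_{x_1,l\mu}$ equals its value in the pure $\mathsf a$ crystal plus one term for each of $x_2,\dots,x_m$. The pure value depends only on the coset of $x_1$. Each added term is a radial weight times a harmonic of degree at most $L$.

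For a fixed coset and fixed distances, $\Delta h_{x_1}(x)$ is thus a polynomial of degree at most $\nu L$ in each of $k$ directions. This gives $D\ll(R(L+1))^{2k}$. Comparison with (5) proves the first part of Theorem 2(b).

**Total counts at order $\nu$.** By the same expansion, $\Delta h_i(x)$ is a function of the coset of $i$ and the $m$ vectors from $i$ to the $x_r$. It vanishes unless all these vectors lie within the radial range $O(R)$. For each choice of their lengths, zero included, it is a polynomial of degree at most $\nu L$ in each direction.

Summation over $i$ is a linear map on such functions, so $D\ll(R(L+1))^{2m}$. Comparison with $R^{3m-3}$ proves the second part of Theorem 2(b). ∎

#### A.2.5 Interpolation on integer points

**Lemma 3.** *Let $H\ge2$, and let $Z\subset\mathbb Z^n\cap[-H,H]^n$ have at most $s$ points on any line. Then*

$$
\iota(Z)\ll_{n,\epsilon}s+H^\epsilon\big(|Z|^{1/2}+H^{1/2}\big).
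$$

*Proof.* It suffices to find, for each nonempty $\Gamma\subseteq Z$, a polynomial of this degree that is nonzero at exactly one point of $\Gamma$. Then no $\Gamma$ can be the support of a linear relation among the evaluation functionals.

We induct on the dimension of the affine hull of $\Gamma$. In dimension at most one, degree $s-1$ suffices. Otherwise, we find a polynomial of degree $O(H^\epsilon(|Z|^{1/2}+H^{1/2}))$ whose support in $\Gamma$ is nonempty and has a smaller affine hull.

Choose a coordinate projection $\pi$ that maps the affine hull onto $\mathbb R^2$. Let $F$ be a nonzero polynomial of least degree vanishing on $\pi\Gamma$. Counting coefficients gives $\deg F\le\sqrt{2|Z|}$. Let $g$ be an irreducible real factor of $F$, of degree $d$, and put

$$
\Gamma_1=\{y\in\pi\Gamma:(F/g)(y)\ne0\}.
$$

This set lies on $g=0$, and it is nonempty by minimality. If $d=1$, the polynomial $(F/g)\circ\pi$ has the required property.

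Let $d\ge2$. By (Q1), $|\Gamma_1|\le d^2\Xi$ with $1\le\Xi\ll H^{1/d}(\log H)^\kappa$. Put $e=\lceil2d\Xi\rceil$. Polynomials of degree at most $e$, taken modulo $g$, form a space of dimension

$$
\binom{e+2}2-\binom{e-d+2}2=\frac{d(2e-d+3)}2>d^2\Xi.
$$

So one of them vanishes on $\Gamma_1$ and is coprime to $g$. By (Q2), a point of $\Gamma_1$ has a separator $q$ in $\Gamma_1$ of degree at most $d+e-2$. The support of $(qF/g)\circ\pi$ in $\Gamma$ is then nonempty and lies in one fiber of $\pi$.

It remains to bound $e\ll dH^{1/d}(\log H)^\kappa$. For $2\le d\le2/\epsilon$, this is $O(H^{1/2+\epsilon})$. For $d>2/\epsilon$, it is $O(H^\epsilon|Z|^{1/2})$, since $d\le\sqrt{2|Z|}$. ∎

Let $S$ be a *shell*, that is, the set of neighbor vectors of a given length at most $R$ at some site of a crystal. In lattice coordinates, the part of $S$ in one coset consists of integer points of size $O(R)$ on an ellipsoid. At most two of these are collinear. Slicing along one coordinate and applying (Q3) bounds their number. Lemma 3 and (I1) then give

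$$
|S|\ll R^{1+\epsilon},\qquad\iota(S)\ll R^{1/2+\epsilon}.\tag{6}
$$

#### A.2.6 Proof of Theorem 2(a)

A *frame* at site $i$ is an ordered pair $(e_1,e_2)$ of nonparallel neighbor vectors. Let $n_i(\gamma)$ be the number of frames with Gram matrix $\gamma$. It depends only on the coset of $i$.

The number of frames with both lengths at most $\varrho$ is $(c+o(1))\varrho^6$ as $\varrho\to\infty$, with $c>0$ independent of $i$. So the constant function of $i$ is a limit of linear combinations of the functions $n_i(\gamma)$. Their span is finite-dimensional, hence closed. There is thus a finite combination, depending only on the crystal, with

$$
\sum_\gamma c_\gamma\,n_i(\gamma)=1\qquad\text{for all }i.
$$

It now suffices to represent $n_i(\gamma)\Phi_{i,f}$ for each of these finitely many $\gamma$. This product is a sum over neighbor tuples $(u_1,\dots,u_k,e_1,e_2)$, with species weight $1$ on the last two entries. Split the sum according to the full Gram matrix $G$ of the tuple. By Lemma 1 with $n=k+2=m+1$, we need only a separator of degree $O(R^{1/2+\epsilon})$ for each $G$, among neighbor tuples with the same radii. We build it as a product of three kinds of factor.

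First, a polynomial of bounded degree in $e_1\cdot e_2$ forces the frame to have Gram matrix $\gamma$. Up to translation, only boundedly many such frames exist.

Second, fix one such frame and a shell $S$ at its site, and put $\pi(u)=(u\cdot e_1,u\cdot e_2)$. Let $\bar S$ be the mirror image of $S$ in the plane of the frame. Any function on $\pi(S)$ pulls back to a mirror-symmetric function on $S\cup\bar S$. By (6) and (I1), it is interpolated in degree $O(R^{1/2+\epsilon})$.

Average the interpolant with its mirror image. It becomes even in the normal coordinate, whose square is a quadratic polynomial in $\pi(u)$ on the sphere. Hence $\iota(\pi(S))\ll R^{1/2+\epsilon}$. By (I1), the same bound holds for the union of these sets over all the frames. So for each $\xi$, a polynomial of this degree in $(u_\xi\cdot e_1,u_\xi\cdot e_2)$ forces these two entries to agree with $G$.

Third, each $u_\xi$ is now determined up to reflection in the plane of the frame. Each entry $u_\xi\cdot u_\zeta$ therefore has at most two possible values, and a linear factor selects the one in $G$. ∎

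#### A.2.7 Proof of Theorem 3

**Triples.** Fix three radii at most $R$. Let $Z\subset\mathbb Z^3$ be the set of off-diagonal Gram entries of pairwise nonparallel triples in $M$ with these radii. Then $Z\subset[-R^2,R^2]^3$, and $|Z|\ll R^{3+\epsilon}$ by (6).

We bound the number of points of $Z$ on a line that contains at least two of them. These points have the form $G_0+\tau G_1$, with integers $|\tau|\le2R^2$ and a nonzero integer matrix $G_1$ with zero diagonal. Put $\varphi(\tau)=\det(G_0+\tau G_1)$.

The polynomial $\varphi$ is not identically zero. Otherwise, the midpoint of two of our positive semidefinite matrices would be singular, and the two would have a common null vector $c$. Both triples would then satisfy $\sum c_\xi u_\xi=0$, with all $c_\xi\ne0$ because the vectors are pairwise nonparallel. The identity $|c_3u_3|^2=|c_1u_1+c_2u_2|^2$ and its permutations would determine all the inner products, so the two matrices would be equal.

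The real $\tau$ for which $G_0+\tau G_1$ is positive semidefinite form a compact interval of positive length, and $\varphi$ vanishes at both ends. Having two distinct roots and degree at most three, $\varphi$ is not a square in $\mathbb C[\tau]$.

At a point of $Z$ we have $\varphi(\tau)=D_My^2$, where $D_M$ is the Gram determinant of $M$ and $y=O(R^3)$ is an integer. The curve $\varphi(\tau)=D_My^2$ is irreducible of degree two or three. By (Q1), the line therefore contains $O(R^{3/2+\epsilon})$ points of $Z$.

Lemma 3 now gives $\iota(Z)\ll R^{3/2+\epsilon}$. Multiplying by $\prod_{\xi<\zeta}(G_{\xi\xi}G_{\zeta\zeta}-G_{\xi\zeta}^2)$ also removes the triples that contain a parallel pair. Thus each pairwise nonparallel triple has a separator of degree $O(R^{3/2+\epsilon})$ among all triples with its radii.

**Noncollinear clusters.** Reordering the sites together with their species does not change $N_f$, so we may choose the root. Take four sites that are not all on a line. If three of them are collinear, use the fourth as root, and otherwise use any of the four. The vectors $u_\xi$ from the root then span at least three distinct lines.

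Multiply the separators of all pairwise nonparallel triples. This fixes $u_\xi\cdot u_\zeta$ for every pair that is nonparallel in the target cluster. For a parallel pair, choose vectors $u_a,u_b$ on two other lines. Their Gram matrix and their inner products with $u_\xi,u_\zeta$ are already fixed. So $u_\xi\cdot u_\zeta$ has at most two possible values, and a linear factor selects the correct one. By (3), $\bar L_{m-1}(f)\ll R^{3/2+\epsilon}$.

**Collinear clusters.** Let $s_{\xi\zeta}=\pm1$ be the cosines in the target cluster, and put

$$
K=\prod_{\xi<\zeta}\frac{1+s_{\xi\zeta}\,\hat u_\xi\cdot\hat u_\zeta}2.
$$

Among tuples with the target radii, $K$ equals $1$ on the target label and $0$ on every other collinear tuple. It also vanishes if $u_\xi=u_\zeta$ for some $\xi\ne\zeta$, because equal radii force $s_{\xi\zeta}=-1$.

Take $W$ from Lemma 1, with $P$ given by the target. Then $\sum_i\Psi_i[KW]$ is represented with bounded cutoff. It equals $N_f$ plus a finite linear combination of counts of noncollinear labels in $\mathcal T_m(2R)$. Subtracting the representations of those counts completes the proof. ∎

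### A.3 An exceptional family

For rooted counts, the exceptions in Theorem 1 cannot be removed. In an integral crystal, consider the clusters

$$
0,\ u,\ v,\ 2v,\ \dots,\ (m-2)v,
$$

rooted at $0$, where $u,v$ are nonparallel translation vectors of length at most $R/m$. Lemma 2 with $k=2$ and the Cauchy–Schwarz inequality show that they have $\gg R^{6-\epsilon}$ distinct labels.

Apply the argument of Sec. A.2.4 to this family at order $m-1$. For each of the $O(R^4)$ choices of $|u|$ and $|v|$, the surviving terms form a polynomial of degree at most $L$ in $u\cdot v$. Hence $D\ll R^4(L+1)$, and some member of the family has $L_{m-1}(f)\gg R^{2-\epsilon}$.

The worst-case exponent for rooted counts at order $m-1$ is therefore $2$ for every $m\ge3$. Theorem 3 improves on it by choosing the root, and Theorem 2 by adding a frame.
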